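\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{A short proof of the algorithmic thresholds for Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ben Arous, Gheissari and Jagannath proved that Langevin dynamics and gradient
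descent recover a spike of degree $k$ in an isotropic Gaussian landscape in
order 1 time. The signal-to-noise ratio must be $N^\alpha$ with
$\alpha>(k-2)/2$ if $k>2$, and a large constant if $k<2$. We give a short,
self-contained proof. One application of Duhamel's formula shows that, for a
fixed time, the feedback of the spike through the noise cancels at most a
quarter of the spike's own drift. A comparison with a scalar ODE then handles
both ranges of $k$ and all temperatures at once. The argument also yields their
hierarchy of thresholds for general initial data. We add a short proof of their
refutation theorem.
\end{abstract}

\maketitle

\section{Introduction}

A local algorithm searching a high-dimensional landscape for a planted signal
starts where the signal is weakest. To prove that it succeeds, one must show
that the much larger force of the noise does not turn against the signal along
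the trajectory. We revisit this problem for \emph{tensor principal component
analysis} \cite{MR14}. Here one observes $Y=\sqrt N\lambda v^{\otimes k}+J$,
where $J$ has i.i.d.\ standard Gaussian entries, and estimates the unit vector
$v$ by maximizing $(Y,x^{\otimes k})$ over a sphere.

Ben Arous, Gheissari and Jagannath \cite{BGJ} studied Langevin dynamics and
gradient descent on a family of landscapes containing this one. Let $\cS^N$ be
the sphere of radius $\sqrt N$ in $\R^N$, and let $H_0$ be the centered smooth
Gaussian field on $\cS^N$ with covariance
\[
\E H_0(x)H_0(x')=N\xi\Big(\frac{(x,x')}N\Big),\qquad
\xi(t)=\sum_p\gamma_p^2t^p ,
\]
where $\xi$ is finite at some $t>1$. For real $k\ge1$, set
\begin{equation}\label{eq:H}
H(x)=H_0(x)-N\lambda\,m(x)^k,\qquad m(x)=x_1/\sqrt N .
\end{equation}
(For non-integer $k$, extend $m^k$ to $m<0$ in any $C^1$ way.) Their main
theorem concerns a uniform start on the upper hemisphere. It says that the
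correlation $m$ becomes macroscopic in order 1 time if $k>2$ and
$\lambda=N^\alpha$ with $\alpha>(k-2)/2$, or if $k<2$ and $\lambda$ is a large
constant.

The proof in \cite{BGJ} develops the bounding flows method of \cite{BGJflows}.
The drift that $H_0$ exerts on $m$ is expanded in iterated integrals, to an
order that diverges as $\alpha$ approaches the threshold. The expansion is
closed by two bootstrap arguments, one for each range of $k$. Its hypothesis on
the initial data is checked using isotropy, a discretization of time, and lower
bounds on $|\nabla H_0|$ along the spin glass dynamics. Ben Arous, Gerbelot and
Piccolo \cite{BGP1,BGP2} extended the method to several spikes.

Recent work on time-averaged dynamics, which succeed at smaller $\lambda$,
compares the trajectory with a second process instead. Wei, Damian and Lee
\cite{WDL} compare it with Brownian motion. Das and Schramm \cite{DS} carry
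estimates from the dynamics without a spike to the planted dynamics by a change
of measure. Khoury \cite{Kh} couples these two diffusions by parallel transport,
controls the unplanted path by rotation invariance, and compares the paths
through a Lipschitz bound on $\nabla H_0$. These three papers study different
algorithms, at positive temperature and for integer $k$. Among them, the
comparison in \cite{Kh} is the closest in spirit to what follows.

We prove the recovery theorems of \cite{BGJ} from a single application of
Duhamel's formula, Lemma~\ref{lem:duhamel}. For the uniform start it uses bounds
on only two derivatives of $H_0$, however close $\alpha$ is to the threshold. No
iterated expansion, discretization of time or lower bound on the gradient is
needed. Neither is a second process, a coupling or a change of measure. Gradient
descent is the case in which the martingale terms vanish. The whole proof of the
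main theorem is contained in Sections~\ref{sec:prelim}, \ref{sec:recovery}
and~\ref{sec:check-volume}.

\section{Statements of main results}

The dynamics $X_t$ and its pure noise counterpart have generators
\[
L=\sigma\Delta-b\ip{\nabla H,\nabla\cdot},\qquad
L_0=\sigma\Delta-b\ip{\nabla H_0,\nabla\cdot},
\]
where $\nabla$ and $\Delta$ are those of $\cS^N$. Langevin dynamics at inverse
temperature $\beta\in(0,\infty)$ has $(\sigma,b)=(1,\beta)$. Gradient descent,
referred to as $\beta=\infty$, has $(\sigma,b)=(0,1)$. We write $\prob$ for the
law of $H_0$, and $Q_x$, $E_x$ for the law and expectation of $X$ started from
$x$. (If the gradient descent equation has several solutions, any may be used.)
Put $P_t=e^{tL_0}$ and $m_t=m(X_t)$. For $\eps\in(0,\frac12]$ and $T\ge1$, the
recovery event is
\[
\cR_{\eps,T}=\Big\{\min_{t\in[1,T]}m_t\ge1-\eps\Big\}.
\]
Throughout, $c,c_0,C,\lambda_0$ denote positive constants that depend only on
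$(\xi,\beta,k)$.

\subsection{Recovery from the volume measure}
Let $dx$ be the uniform probability measure on $\cS^N$, and let $\vol^+$ be $dx$
conditioned on $\{x_1>0\}$.

\begin{theorem}\label{thm:vol}
Fix $\xi$, $\beta\in(0,\infty]$, $k\geq 1$ and $\eps\in(0,\frac12]$. Suppose
that either
\begin{enumerate}
\item $k>2$ and $\lambda/(N^{(k-2)/2}\log N)\to\infty$; or
\item $k<2$ and $\lambda\ge\lambda_0/\eps$.
\end{enumerate}
Then for every $T\ge1$,
\[
\lim_{N\to\infty}\int Q_x(\cR_{\eps,T})\,d\vol^+(x)=1\qquad\prob\text{-a.s.}
\]
\end{theorem}

This contains \cite[Theorem 2.1]{BGJ}, with $T_0=1$: take $\lambda=N^\alpha$ in
(1) and $\eps=\frac12$ in (2). Item (1) also reduces the polynomial slack above
$N^{(k-2)/2}$ to a logarithm. For a single spike, this answers a question
raised in \cite{BGP1}.

\subsection{Thresholds for general initial data}
We recall the conditions introduced in \cite{BGJ}. For $\delta,T>0$ and an
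integer $n\geq1$, let
\[
E_{n,\delta}=\Big\{x:\max_{0\le\ell<n}|L_0^\ell m(x)|\le N^{-\frac12+\delta}\Big\},
\qquad
\tilde E_{T,\delta}=\Big\{x:\sup_{t\le T}|P_tL_0m(x)|\le N^{-\frac12+\delta}\Big\}.
\]

\begin{definition}
Random probability measures $\mu_N$ on $\cS^N$ satisfy
\begin{itemize}
\item \textbf{Condition 1 at level $n$} if $\mu_N(E_{n,\delta})\to1$ a.s.\ for
all $\delta>0$;
\item \textbf{Condition 1 weakly at level $\infty$} if
$\mu_N(\tilde E_{T,\delta})\to1$ a.s.\ for all $\delta,T>0$;
\item \textbf{Condition 2} if $\lim_{\eta\downarrow0}\limsup_N\mu_N(x_1<\eta)=0$
a.s.;
\item \textbf{Condition 2$'$} if $\mu_N(x_1\le N^{-\delta})\to0$ in probability
for all $\delta>0$.
\end{itemize}
\end{definition}

The next result contains \cite[Theorems 2.4 and 2.5]{BGJ}.

\begin{theorem}\label{thm:general}
Fix $\xi$, $\beta\in(0,\infty]$, $k\geq 1$, $\eps\in(0,\frac12]$ and
$n\in\{1,2,\dots,\infty\}$. Let $\mu_N$ satisfy Condition~1 at level $n$
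(weakly, if $n=\infty$). Suppose that either
\begin{enumerate}
\item $k>2$ and $\lambda=N^\alpha$ with
$\alpha>\alpha_c(n):=\frac{k-2}2+\frac1{2n}$; or
\item $k<k_c(n):=2-\frac1n$ and $\lambda\ge\lambda_0/\eps$.
\end{enumerate}
Then $\int Q_x(\cR_{\eps,T})\,d\mu_N(x)\to1$ for every $T\ge1$. The convergence
is almost sure under Condition~2, and in probability under Condition~2$'$.
\end{theorem}

\subsection{Refutation below the threshold}
Let $d\pi_0\propto e^{-\beta H_0}dx$ be the pure noise Gibbs measure, and let
$\pi_0^+$ be $\pi_0$ conditioned on $\{x_1>0\}$. The following contains
\cite[Theorem 2.10]{BGJ}.

\begin{theorem}\label{thm:refute}
Fix $\xi$, $\beta\in(0,\infty)$ and $k>2$, and let $\lambda=N^\alpha$ with
$\alpha<\frac{k-2}2$. Let $r=N^\eps$ with $\eps>0$ sufficiently small, and let
$\tau_{2r}$ be the hitting time of $\{x_1\ge2r\}$. Then, eventually
$\prob$-a.s.,
\[
\int Q_x\big(\tau_{2r}\le e^{r^2/10}\big)\,d\pi_0^+(x)\le e^{-r^2/10}.
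\]
\end{theorem}

\subsection{Ideas of proofs}
Let $g=L_0m$, and let $a(m)$ be the derivative of $b\lambda m^k$. Thus
$a(m)=bk\lambda m^{k-1}$ is positive and non-decreasing for $m>0$. We have
\begin{equation}\label{eq:split}
L=L_0+Na(m)\ip{\nabla m,\nabla\cdot},\qquad |\nabla m|^2=(1-m^2)/N,
\end{equation}
so that
\begin{equation}\label{eq:ito}
m_t=m_0+\int_0^t\big[g(X_s)+(1-m_s^2)a(m_s)\big]ds+M_t,
\end{equation}
where $M$ is a continuous martingale with $E_xM_t^2\le2t/N$. The difficulty is
that $g$ can be of order 1, whereas near the equator $a(m)$ may barely exceed
$N^{-1/2}$.

Without the spike, $g(X_t)$ would have mean $P_tg(x)$, which isotropy keeps near
the scale $N^{-1/2}$. Duhamel's formula shows that $g(X_t)$ differs from
$P_tg(x)$ by $O(\int_0^t a(m_s)ds)$, up to a fluctuation of size $N^{-1/2}$. In
\eqref{eq:ito} this error is integrated once more and gains a factor $t$. For
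small fixed $t$ it is therefore absorbed by the signal term, whatever the size
of that term. In particular, we never need to show that the signal drift
dominates the noise drift at each instant, which is the purpose of the
bootstraps in \cite{BGJ}.

Several ingredients come from \cite{BGJ}: the splitting \eqref{eq:split}, the
role of $P_tg$ and its control by isotropy, the comparison with the noiseless
ODE, and the drift argument at macroscopic correlation. Indeed,
\eqref{eq:duhamel} below may be viewed as a resummation of the expansion in
\cite[Theorem 5.3]{BGJ}. The other tools are classical: Duhamel's formula for
diffusions (see, e.g., \cite[\S4.3]{DMS}), the gradient bound of Bakry and
\'Emery \cite{BE}, and nets \cite{Ver}. We prove the versions that we use.

\section{Preliminaries: regularity of the noise and of its semigroup}
\label{sec:prelim}

We begin with a standard bound on $H_0$; compare \cite{BGJflows}.

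\begin{lemma}\label{lem:reg}
There is $K=K(\xi)>0$ such that the rotation invariant event
\[
\Omega_N=\big\{|\nabla H_0|\le K\sqrt N\ \text{ and }\
|\nabla^2H_0|_{op}\le K\ \text{ on }\cS^N\big\}
\]
has probability at least $1-e^{-N}$. In particular, it holds eventually
$\prob$-a.s.
\end{lemma}

\begin{proof}
Up to an additive constant, we may realize $H_0(x)=Nh(x/\sqrt N)$, where
$h(u)=N^{-1/2}\sum_{p\ge1}\gamma_p(J_p,u^{\otimes p})$ and the $J_p$ are
independent standard Gaussian $p$-tensors. Let $\|J_p\|$ be the maximum of
$(J_p,u_1\otimes\dots\otimes u_p)$ over unit vectors. Restricting each $u_i$ to
a $\frac1{2p}$-net, of size at most $(5p)^N$, lowers this maximum by at most
$\frac12\|J_p\|$. Hence
\[
\prob\big(\exists p:\|J_p\|>6p\sqrt N\big)
\le\sum_{p\ge1}(5p)^{Np}e^{-9p^2N/2}\le e^{-N}.
\]
Off this event, the Euclidean derivatives of $h$ satisfy
\begin{equation}\label{eq:Dh}
\sup_{|u|\le1}|D^jh(u)|_{op}\le6\sum_p|\gamma_p|p^{j+1}<\infty\qquad(j\ge1).
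\end{equation}
Finally, $\nabla H_0$ and $\nabla^2H_0$ are the tangential parts of
$\sqrt N Dh$ and of $D^2h-(u,Dh)\mathrm{Id}$.
\end{proof}

Set $B=(1+2bK)e^{bK}\geq 1$.

\begin{lemma}\label{lem:grad}
On $\Omega_N$, we have $|g|\le B$, and $|\nabla P_tg|\le B/\sqrt N$ for all
$t\le1$.
\end{lemma}

\begin{proof}
Since $\nabla^2m=-\frac mN\mathrm{Id}$, we have
\begin{equation}\label{eq:g}
g=-\sigma\tfrac{N-1}N\,m-b\ip{\nabla H_0,\nabla m},
\end{equation}
and therefore $|g|\le1+bK$ and $|\nabla g|\le(1+2bK)/\sqrt N$. The smooth
function $f=P_tg$ solves $\partial_tf=L_0f$. By Bochner's formula and
$\mathrm{Ric}\ge0$,
\[
(\partial_t-L_0)|\nabla f|^2
=-2\sigma\big(|\nabla^2f|_{HS}^2+\mathrm{Ric}(\nabla f,\nabla f)\big)
-2b\nabla^2H_0(\nabla f,\nabla f)\le2bK|\nabla f|^2 .
\]
The maximum principle gives $\sup|\nabla P_tg|\le e^{bKt}\sup|\nabla g|$.
\end{proof}

\section{Recovery from a fixed initial point}\label{sec:recovery}

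In this section we fix a realization of $H_0$ in $\Omega_N$ and a starting point
$x$ with $x_1>0$.

\subsection{Duhamel's formula}
The following is the key estimate.

\begin{lemma}\label{lem:duhamel}
There is a continuous process $W$ such that for all $t\le1$,
\begin{equation}\label{eq:key}
m_t\ge P_tm(x)+\int_0^t\big[(1-m_s^2)a(m_s)-Bt\,|a(m_s)|\big]ds+W_t,
\qquad E_x\sup_{s\le t}W_s^2\le\frac{Ct}N .
\end{equation}
\end{lemma}

\begin{proof}
Define the continuous process $R$ by
\begin{equation}\label{eq:duhamel}
g(X_t)=P_tg(x)+\int_0^tNa(m_s)\ip{\nabla m,\nabla P_{t-s}g}(X_s)\,ds+R_t .
\end{equation}
For fixed $t\leq 1$, apply It\^o's formula to $s\mapsto P_{t-s}g(X_s)$ on
$[0,t]$. By \eqref{eq:split}, its drift $(L-L_0)P_{t-s}g$ is the integrand in
\eqref{eq:duhamel}. Thus $R_t$ is the final value of its martingale part, and
Lemma~\ref{lem:grad} gives
\[
E_xR_t^2=2\sigma E_x\int_0^t|\nabla P_{t-s}g|^2(X_s)\,ds\le2B^2/N .
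\]
By the same lemma, the integral in \eqref{eq:duhamel} is at least
$-B\int_0^t|a(m_s)|ds$. Now insert \eqref{eq:duhamel} into \eqref{eq:ito}, and
use $m_0+\int_0^tP_sg(x)ds=P_tm(x)$. This gives the first inequality, with
$W_t=M_t+\int_0^tR_sds$. The second follows from Doob's inequality for $M$ and
the Cauchy--Schwarz inequality for $\int_0^t|R_s|ds$.
\end{proof}

\subsection{Comparison with the noiseless flow}
Let $y$ solve
\[
\dot y=\tfrac14a(y),\qquad y_0=\tfrac12m_0,
\]
until the time $t_*=4\int_{y_0}^{1/2}dz/a(z)$ at which it reaches $\frac12$. Put
$\Lambda=\lambda N^{-(k-2)/2}$, so that $Ny_0\dot y_0=c\Lambda x_1^k$. Since $y$
is convex,
\begin{equation}\label{eq:y}
y_t\ge y_0+\dot y_0t\ge2\sqrt{y_0\dot y_0t}=c_0\sqrt{\Lambda x_1^k\,t/N}.
\end{equation}
Evaluating the integral that defines $t_*$ gives
\begin{equation}\label{eq:tstar}
t_*\le\frac C{\Lambda x_1^{k-2}}\quad\text{if }k>2,\qquad\qquad
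t_*\le\frac C\lambda\quad\text{if }k<2 .
\end{equation}

\begin{proposition}\label{prop:main}
Let $\eps\in(0,\frac12]$, $T\ge1$ and $\lambda\ge\lambda_0/\eps$. Suppose that
\begin{equation}\label{eq:hyp}
t_*\le\frac1{4B}\qquad\text{and}\qquad
P_tm(x)\ge m(x)-\tfrac12y_t\quad\text{for all }t\le t_* .
\end{equation}
Then
\[
Q_x(\cR_{\eps,T}^c)\le\frac C{\Lambda x_1^k}+\frac{32\,T}{N\eps^2}.
\]
\end{proposition}

\begin{proof}
We show that $\cR_{\eps,T}$ occurs whenever
\begin{equation}\label{eq:good}
|W_t|<\tfrac12y_t\ \text{ for all }t\le t_*,\qquad\text{and}\qquad
|M_t|<\tfrac14\eps\ \text{ for all }t\le T .
\end{equation}
By Doob's inequality, the second condition fails with probability at most
$32T/(N\eps^2)$. For the first, let $\theta=y_0/\dot y_0$. By \eqref{eq:y},
$y_t\ge2^jy_0$ when $2^j\le1+t/\theta\le2^{j+1}$. So by \eqref{eq:key} and
Markov's inequality, it fails with probability at most
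\[
\sum_{j\ge0}\frac{C\,2^{j+1}\theta/N}{(2^{j-1}y_0)^2}
=\frac{16\,C}{Ny_0\dot y_0},
\]
which is a constant multiple of $1/(\Lambda x_1^k)$. From now on assume
\eqref{eq:good}.

\emph{Escape from the equator.} Suppose that $m_t<\frac12$ for all $t\le t_*$.
As $m_0>y_0$ and $y_{t_*}=\frac12$, there is a first time $t\le t_*$ with
$m_t=y_t$. For $s\le t$ we have $y_s\le m_s\le\frac12$. Hence
$a(m_s)\ge4\dot y_s>0$ and $1-m_s^2-Bt\ge\frac12$. Then \eqref{eq:key},
\eqref{eq:hyp} and \eqref{eq:good} give
\[
m_t>\big(2y_0-\tfrac12y_t\big)+2(y_t-y_0)-\tfrac12y_t=y_t ,
\]
a contradiction. Thus $m_\tau\ge\frac12$ at some time $\tau\le t_*\le\frac14$.

\emph{From weak to strong recovery.} While $\frac14\le m\le1-\frac\eps2$, the
drift in \eqref{eq:ito} is at least $-B+\frac\eps2a(\frac14)$, which exceeds $1$
if $\lambda_0$ is large. Let $\ell_t=\min\{\frac12+t-\tau,\,1-\frac\eps2\}$, so
that $m_\tau\ge\ell_\tau$. Suppose there is a first time $t\in[\tau,T]$ with
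$m_t=\ell_t-\frac\eps2$, and let $s$ be the last time in $[\tau,t]$ with
$m_s=\ell_s$. On $[s,t]$ we have $\frac14\le m\le1-\frac\eps2$, so by
\eqref{eq:ito} and \eqref{eq:good},
\[
m_t>\ell_s+(t-s)-\tfrac\eps2\ge\ell_t-\tfrac\eps2,
\]
again a contradiction. Therefore $m_t>\ell_t-\frac\eps2=1-\eps$ for all
$t\in[1,T]$.
\end{proof}

\section{Checking the initial data}

It remains to verify \eqref{eq:hyp} for most starting points.

\subsection{The volume measure}\label{sec:check-volume}
Let $\rho(x)^2=N\int_0^1(P_tg(x))^2dt$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rho}
|P_tm(x)-m(x)|\le\rho(x)\sqrt{t/N}\qquad(t\le1).
\end{equation}
We use the following fact. If a random vector $Z\in\R^N$ has a rotation
invariant law and $|Z|\le\sqrt N$, then
\begin{equation}\label{eq:subg}
\E e^{Z_1^2/4}\le\int e^{x_1^2/4}dx\le\sqrt2 .
\end{equation}
The last step holds because the even moments
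$\int x_1^{2j}dx=(2j-1)!!\prod_{i=0}^{j-1}\frac N{N+2i}$ are at most those of a
standard Gaussian.

\begin{lemma}\label{lem:iso}
Eventually $\prob$-a.s., $\int\rho^2dx\le8B^2\log N$.
\end{lemma}

\begin{proof}
By \eqref{eq:g}, $\sqrt Ng$ is the first coordinate of
$V(x)=-\sigma\frac{N-1}Nx-b\nabla H_0(x)\in\R^N$, and $|V|\le B\sqrt N$ on
$\Omega_N$. Let $P_t$ act on $V$ coordinatewise. For an orthogonal matrix $O$,
replacing $(H_0,x)$ by $(H_0\circ O^{-1},Ox)$ preserves both $\prob\otimes dx$
and $\Omega_N$, and it replaces $P_tV(x)$ by $OP_tV(x)$. So for each $t$,
\eqref{eq:subg} applies to $Z=\mathbf 1_{\Omega_N}P_tV(x)/B$ under
$\prob\otimes dx$. Jensen's inequality in $(t,x)$ then gives
\begin{equation}\label{eq:expmoment}
\E\exp\Big(\frac{\mathbf 1_{\Omega_N}}{4B^2}\int\rho^2dx\Big)\le\sqrt2 .
\end{equation}
By Markov's inequality, the claimed bound fails with probability at most
$\sqrt2N^{-2}+e^{-N}$, which is summable.
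\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:vol}}]
In both cases $\Lambda/\log N\to\infty$, and eventually a.s.\ $\Omega_N$ holds
and $\lambda\geq\lambda_0/\eps$. Fix $\eta>0$ and let
\[
G=\big\{x:\ x_1\ge\eta,\ \ \rho(x)^2\le\tfrac14c_0^2\Lambda\eta^k\big\}.
\]
On $G$, the first part of \eqref{eq:hyp} follows from \eqref{eq:tstar}: for
large $N$ in case (1), and by the choice of $\lambda_0$, independently of
$\eta$, in case (2). The second part follows from \eqref{eq:rho} and
\eqref{eq:y}. By Proposition~\ref{prop:main}, $Q_x(\cR_{\eps,T})\to1$ uniformly
on $G$. Lemma~\ref{lem:iso} and Markov's inequality show that, almost surely,
\[
\limsup_N\vol^+(G^c)\le\limsup_N\vol^+(x_1<\eta)\le\eta,
\]
because $x_1$ is asymptotically standard Gaussian under $dx$. Now let
$\eta\downarrow0$.
\end{proof}

\begin{remark}
By \eqref{eq:expmoment}, $\int\rho^2dx$ is tight. For $k>2$, the same proof
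therefore gives convergence in $\prob$-probability as soon as
$\lambda/N^{(k-2)/2}\to\infty$.
\end{remark}

\subsection{Initial data satisfying Conditions 1 and 2}
Condition 1 at a finite level refers to powers of $L_0$, and only here do we
need bounds on higher derivatives of $H_0$. The next lemma is a form of the
ladder relations of \cite{BGJ}.

\begin{lemma}\label{lem:ladder}
For each $n\ge1$ there is $K_n=K_n(\xi,\beta)$ such that
$\sup|L_0^nm|\le K_n$ eventually $\prob$-a.s.
\end{lemma}

\begin{proof}
In the variable $u=x/\sqrt N$,
\[
L_0f=\frac\sigma N\big(\tr D^2f-D^2f[u,u]-(N-1)Df[u]\big)
-b\,Df\big[Dh-(u,Dh)u\big],
\]
and the right side makes sense on the unit ball. Let
$\|f\|_j=\max_{i\le j}\sup_{|u|\le1}|D^if|_{op}$. A trace costs at most a factor
$N$ in operator norm. So when \eqref{eq:Dh} holds, which has probability at
least $1-e^{-N}$, the product rule gives
$\|L_0f\|_j\le C_j(\xi,\beta)\|f\|_{j+2}$ for every $j$. Iterate, starting from
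$\|m\|_{2n}=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
We have $\Lambda\ge N^\kappa$, where $\kappa=\alpha-\frac{k-2}2>0$ in case (1)
and $\kappa=1-\frac k2>0$ in case (2). In case (2) with $n<\infty$, lower $n$ to
the least integer with $k<k_c(n)$. This preserves Condition~1 and makes $n$ a
function of $k$.

Fix a small $\delta<\kappa/(k+2)$. Let $G$ be the intersection of
$\{x_1>N^{-\delta}\}$ with $E_{n,\delta}$, or with $\tilde E_{1,\delta}$ if
$n=\infty$. Then $\mu_N(G)\to1$, almost surely under Condition~2 and in
probability under Condition~2$'$. Also $\Lambda x_1^k\ge N^{\kappa-k\delta}$ on
$G$. By Proposition~\ref{prop:main}, it suffices to check that \eqref{eq:hyp}
holds on $G$, eventually a.s. Its first part follows from \eqref{eq:tstar}.

For the second part, we claim that for $x\in G$ and $t\le1$,
\[
|P_tm(x)-m(x)|\le2tN^{-\frac12+\delta}+K_nt^n,
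\]
where the last term is absent if $n=\infty$. For $n=\infty$, this follows by
integrating $P_tg$. For finite $n$, it follows from Taylor's formula in $t$,
using $\partial_t^\ell P_tm=P_tL_0^\ell m$ and Lemma~\ref{lem:ladder}.

By \eqref{eq:y} and $2\delta<\kappa-k\delta$, the first term is at most
$\frac14y_t$ on $[0,t_*]$ for large $N$. We show the same for the second term.
In case (1), the assumption $\alpha>\alpha_c(n)$ says that $n\kappa>\frac12$. So
for small $\delta$ and large $N$, \eqref{eq:tstar} gives
\[
K_nt_*^n\le K_nC^nN^{-n\kappa+n(k-2)\delta}
\le\tfrac18N^{-\frac12-\delta}\le\tfrac14y_0 .
\]
In case (2), the assumption $k<k_c(n)$ says that $\frac1{2-k}<n$. Since
$\frac d{dt}y^{2-k}=c\lambda$, for large $\lambda_0$ we get
$y_t\ge(c\lambda t)^{1/(2-k)}\ge4K_nt^n$ for all $t\le t_*\le1$.
\end{proof}

\section{The obstruction to recovery}

As in \cite{BGJ}, the obstruction is that the dynamics must cross a band of tiny
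Gibbs mass. We turn this into a hitting time bound by Dynkin's formula and
stationarity.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:refute}}]
Draw $x$ from $\pi_0$, given $H_0$. By isotropy, \eqref{eq:subg} applies to both
$x$ and $\mathbf 1_{\Omega_N}\nabla H_0(x)/K$. By Markov's inequality and the
Borel--Cantelli lemma, eventually a.s.\ $\Omega_N$ holds and
\begin{equation}\label{eq:gibbs}
\int\Big(e^{x_1^2/4}+e^{(\nabla H_0(x),e_1)^2/(4K^2)}\Big)d\pi_0(x)\le N^2 .
\end{equation}
In particular, $\pi_0(x_1\ge r)\le N^2e^{-r^2/4}$.

We first bound the cost of conditioning on $\{x_1>0\}$. Let $G$ be the set where
$|x_1|$ and $|(\nabla H_0,e_1)|/K$ are both at most $4\sqrt{\log N}$. By
\eqref{eq:gibbs}, $\pi_0(G)\ge\frac12$. A point $x\in G$ is joined to its
reflection $x'=x-2x_1e_1$ by a geodesic of length at most $4|x_1|$, with initial
direction $\pm\nabla x_1/\sqrt{1-m^2}$. Taylor's formula along it gives
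$|H_0(x')-H_0(x)|\le C\log N$. Reflection preserves volume, so
$\pi_0(G\cap\{x_1<0\})\le N^{\beta C}\pi_0(x_1>0)$. After enlarging $C$, it
follows that $\pi_0(x_1>0)\ge N^{-C}$.

Take $\eps<\frac12$ with $k\eps<\frac{k-2}2-\alpha$, so that $\Lambda r^k\to0$.
The finite measure $d\nu=e^{\beta N\lambda m^k}d\pi_0$ is invariant for $X$. For
large $N$, its density lies in $[1,2]$ on $\{0\le x_1\le2r\}$. Let
$f=\chi(x_1/r)$, where $\chi\ge0$ is a fixed smooth function equal to $0$ on
$(-\infty,1]$ and to $1$ on $[2,\infty)$. Then $Lf$ vanishes off the band
$\{r\le x_1\le2r\}$. On that band $|g|\le B$ and $a(m)\le1$, so
$|Lf|\le C\sqrt N$. For $x_1\le r$, Dynkin's formula gives
\[
Q_x(\tau_{2r}\le T)\le E_xf(X_{\tau_{2r}\wedge T})
\le\int_0^TE_x|Lf(X_t)|\,dt .
\]
Integrating against $\nu$ and using its invariance, we obtain
\[
\int_{x_1>0}Q_x(\tau_{2r}\le T)\,d\pi_0
\le\pi_0(x_1\ge r)+T\int|Lf|\,d\nu
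\le(1+CT\sqrt N)\,N^2e^{-r^2/4}.
\]
Divide by $\pi_0(x_1>0)\ge N^{-C}$ and take $T=e^{r^2/10}$.
\end{proof}

\end{document}
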